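# Learned Inputs to Random Periodic Networks and the Arithmetic Kakeya Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Random ReLU networks become universal approximators when only their constant inputs (biases) are learned, because a bias can silence any unit that is not wanted. We ask what happens when the activation is a periodic wave with corners or cusps, so that a bias can only shift a unit's phase and unwanted units must cancel each other. The answer is governed by the arithmetic Kakeya exponent κ, which measures how small a set of integers can be if it contains a long progression of every difference. For a half-wave symmetric activation with singularities of order β, bias learning in dimension d ≥ 2 is universal if d < 2β + 2 − κ. If d > 2β + 2 − κ, the best achievable error on large domains grows as a power of the width, and we determine that power. Unconditionally, triangle-wave networks are universal exactly when they have at most three inputs. With four inputs, their error exponent equals 1/8 if and only if the arithmetic Kakeya conjecture is true.

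**Keywords:** random networks; bias learning; periodic activations; vector balancing; arithmetic Kakeya conjecture

## Introduction

A constant input can steer a neural circuit in two ways: it can select which neurons respond, or it can shift their responses. For threshold neurons the two effects come together. For periodically tuned units, such as idealized grid cells or the periodic features used in Machine Learning (ML) (Meronen, Trapp, & Solin, 2021), only shifting is available. Such units let us ask how much of the power of learned inputs is due to selection.

Williams, Ryoo, et al. (n.d.) state that wide ReLU networks with frozen random weights and learned biases approximate every continuous function. The proof in Williams, Payeur, et al. (2025) covers a class of activations that vanish on a half-line. As in work on pruning (Malach, Yehudai, Shalev-Shwartz, & Shamir, 2020), it finds a good subnetwork and switches off everything else. Extra width is then harmless. A periodic unit cannot be switched off, and its output weight is frozen, so every extra unit adds something that the others must cancel.

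Here we determine when that cancellation is possible for a class of waves that includes the triangle wave. The singularities of one unit lie on equally spaced parallel hyperplanes. The weights fix the spacing, and the bias translates the whole progression. Singularities cancel only where they nearly coincide, so the biases must pack progressions of many different spacings into a small set. This is the arithmetic Kakeya problem of Katz and Tao (2002), in the form studied by Green and Ruzsa (2019). It has recently been applied to hashing (Bakshi, Conway, Komlós, Kuszmaul, & Westover, 2026) and to progressions with random differences (Dahia, 2026). We know of no earlier link to network expressivity. We prove a reduction in each direction, with matching exponents.

## Theory

We study networks

$$f_b(x)=\sum_{i=1}^N a_i\,\sigma(w_i\cdot x+b_i),\qquad x\in\mathbb R^d,$$

in which only $b$ is chosen. The pairs $(a_i,w_i)$ are independent samples from a bounded density that is supported in $[-\alpha,\alpha]^{1+d}$ and positive near the origin. This includes the uniform law $p_\alpha$ on a ball used by Williams, Ryoo, et al., and the uniform law on a cube used in their experiments. Unless stated otherwise, $d\ge2$. "With high probability" means with probability tending to 1 as $N\to\infty$.

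Call $\sigma$ *universal in dimension $d$* if, for every compact $\Omega\subset\mathbb R^d$, $f\in C(\Omega)$ and $\varepsilon>0$, with high probability some $b$ gives $\sup_\Omega|f_b-f|<\varepsilon$.

A *wave of order $\beta>0$* is a continuous function with $\sigma(t+1)=-\sigma(t)$ that is smooth off $\mathbb Z$ and has the form

$$\sigma(t)=\sigma_0(t)+t_+^\beta\,\sigma_+(t)+t_-^\beta\,\sigma_-(t)$$

near 0. Here $t_\pm=\max(\pm t,0)$, the functions $\sigma_0,\sigma_\pm$ are smooth, and $\rho(t)=\sigma_+(0)t_+^\beta+\sigma_-(0)t_-^\beta$ is not a polynomial. The triangle wave, equal to $1-2|t|$ on $[-1,1]$, has order 1. The function $\operatorname{sgn}(\sin\pi t)|\sin\pi t|^\beta$ has order $\beta$ unless $\beta$ is an odd integer.

Let $F_k(n)$ be the least size of a set of integers containing a $k$-term progression of each difference $1,\dots,n$. Put

$$\kappa_k=\liminf_{n\to\infty}\frac{\log F_k(n)}{\log n},\qquad \kappa=\sup_k\kappa_k .$$

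Counting differences gives $\kappa\ge1/2$. Green and Ruzsa (2019, Theorem 1.2) show that $\kappa_k<1$ for every $k$. The *arithmetic Kakeya conjecture* asserts that $\kappa=1$. It is open, and it implies that Besicovitch sets have full upper Minkowski dimension in every $\mathbb R^n$.

Throughout, $\sigma$ is a wave of order $\beta$ and

$$m=2\beta+2-d .$$

**Theorem 0.1** *If $m>\kappa_k$ for every $k$, then $\sigma$ is universal in dimension $d$. In particular, this holds if $m>\kappa$ or $m\ge1$.*

**Theorem 0.2** *Suppose $m<\kappa$, and let*

$$\gamma=\frac{\kappa-m}{2(d-1+\kappa)}=\frac12-\frac{2\beta+1}{2(d-1+\kappa)}>0 .$$

*For every $\eta>0$ and every sufficiently large cube $\Omega$, with high probability*

$$\inf_b\|f_b\|_{L^2(\Omega)}\ge N^{\gamma-\eta}\qquad\text{and}\qquad \inf_b\|f_b\|_{L^\infty(\Omega)}\le N^{\gamma+\eta}.$$

*Hence the best error for any fixed continuous target diverges, and $\sigma$ is not universal in dimension $d$.*

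The only undecided case is that $m=\kappa=\kappa_k$ for some finite $k$. This cannot occur if the conjecture holds or if $2\beta$ is an integer.

**Corollary 0.1** *If $2\beta$ is an integer, then $\sigma$ is universal in dimension $d\ge1$ if and only if $d\le2\beta+1$. The triangle wave is universal if and only if $d\le3$.*

*Proof.* For $d\ge2$, the integer $m$ satisfies either $m\ge1$ or $m\le0<\kappa$. The case $d=1$ follows from $d=2$ by adding an independent uniform input weight and restricting to a line. ∎

**Corollary 0.2** *The following are equivalent:*

1. *The arithmetic Kakeya conjecture holds.*
2. *No wave of order less than $1/2$ is universal in dimension 2.*
3. *The error exponent $\gamma$ of the triangle wave in dimension 4 equals $1/8$.*

*Proof.* In dimension 2 we have $m=2\beta$, so waves with $\beta<\kappa/2$ fail and waves with $\beta>\kappa/2$ succeed. For the triangle wave in dimension 4, $\gamma=\kappa/(6+2\kappa)$. ∎

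Remark: the exponent has a simple heuristic reading. At resolution $\delta$, the singular hyperplanes have $\delta^{-(d-1)}$ directions, and the biases can compress their offsets to about $\delta^{-\kappa}$ values. Cancellation stops when $\delta^{-(d-1+\kappa)}\approx N$. Each unit then leaves a residue of norm $\delta^{\beta+1/2}$, and the $N$ residues are nearly orthogonal.

Remark: the lower bound also applies to recurrent networks whose input and output weights are sampled as above. For any recurrent matrix $W$ and initial state $h_0$, the first output is $f_{b+Wh_0}(x_0)$. Approximation therefore fails at the first time step.

## Proofs

Constants $c,C>0$ may depend on the fixed parameters, but not on $N$, the scale, the Fourier index, the sampled weights or the biases. We write $x=(x_1,x')$ and use the maximum norm for differences of slopes.

### Progressions of real numbers

The first lemma adapts the digit and random-translate arguments of Green and Ruzsa (2019).

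**Lemma 0.1** *Fix $k$ and $Y>0$.*

*(a) Let $\mu>\kappa_{2k+1}$. There are a set $B\subset\mathbb R$ and a Borel map $\tau:[0,Y)\to[0,1)$ such that $\tau(y)+ry\in B$ for all integers $|r|\le k$, and $B$ is covered by $C\delta^{-\mu}$ intervals of length $\delta$ for every $0<\delta\le1$.*

*(b) Let $0<\mu<\kappa_k$, let $\delta$ be small, and let $B\subset\mathbb R$ be finite. The set of $y\in[Y,2Y]$ for which some $k$-term progression of difference $y$ lies within $(d+1)\delta$ of $B$ has measure at most $C|B|\delta^\mu$, with $C$ independent of $B$.*

*Proof.* (a) Choose $n\ge2$ with $F_{2k+1}(n)\le n^\mu$, and a set $A$ attaining $F_{2k+1}(n)$. For each digit $e\in\{0,\dots,n-1\}$, choose $u(e)$ with $u(e)+re\in A$ for $|r|\le k$. For $y=Y\sum_{j\ge1}e_jn^{-j}$, put $\tau_0(y)=Y\sum_j u(e_j)n^{-j}$. Then $\tau_0(y)+ry$ lies in

$$B_0=\Big\{Y\sum_{j\ge1}u_jn^{-j}:u_j\in A\Big\},$$

which is covered by $n^{\mu j}$ intervals of length $Cn^{-j}$ for each $j$. Let $\tau$ be the fractional part of $\tau_0$. Since $\tau_0$ is bounded, we can take $B$ to be a finite union of integer translates of $B_0$.

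(b) Let $n=\lfloor2Y/\delta\rfloor$, and let $D\subset\{1,\dots,n\}$ consist of the values $\lfloor y/\delta\rfloor$ for the $y$ in question. We may assume $D\neq\emptyset$. If the progression starts at $t$, then $\lfloor t/\delta\rfloor+r\lfloor y/\delta\rfloor$ is within $k+d+1$ of $B/\delta$ for $0\le r<k$. So an integer set $B'$ of size at most $C|B|$ contains a $k$-term progression of each difference in $D$.

For $u$ uniform in $\{-n,\dots,n\}$, the set $D+u$ contains any given element of $\{1,\dots,n\}$ with probability $|D|/(2n+1)$. Hence some $Cn\log n/|D|$ such translates cover $\{1,\dots,n\}$. The union of $B'+ru$, over these $u$ and $0\le r<k$, contains a progression of every difference up to $n$. Thus $F_k(n)\le C|B|\,n\log n/|D|$. The measure is therefore at most

$$\delta|D|\le C|B|\log n/F_k(n)\le C|B|\delta^\mu.\qquad∎$$

### Cancelling unwanted units

Adding 1 to a bias reverses the sign of a unit, so cancellation is a problem of choosing signs. Discrepancy methods have been used before to sparsify sums of ridge functions (Matoušek, 1996; Siegel, 2023). We use the following theorem of Banaszczyk (1998): if a convex body in $\mathbb R^n$ has standard Gaussian measure at least $1/2$, then any finite family of vectors of Euclidean norm at most $1/5$ has a signed sum in that body.

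Let $\Omega$ be a cube. For a finite list $E$ of functions in $C(\Omega)$ and independent standard Gaussians $g_e$, write

$$[E]=\Big\{\sum_{e\in E}c_ee:\sum c_e^2\le1\Big\},\qquad \ell(E)=\mathbb E\Big\|\sum_{e\in E}g_ee\Big\|_\infty .$$

A *dictionary* is a sequence of lists $E_p$, and its *cost* is $S=\sum_p\ell(E_p)^{2/3}$. It *represents* $v$ if $v=\sum_pv_p$ uniformly, with $v_p\in[E_p]$. It then also represents $cv$ for $|c|\le1$. Concatenating two dictionaries adds their costs, and the result represents the functions of both and their sums. Scaling a dictionary by $C$ multiplies its cost by $C^{2/3}$.

**Lemma 0.2** *For a dictionary of cost $S<\infty$ there is a compact set $\mathcal K\subset C(\Omega)$, contained in the ball of radius $50S^{3/2}$, such that every finite family of represented functions has a signed sum in $\mathcal K$.*

*Proof.* Discard lists with $\ell(E_p)=0$, and put $\omega_p=\ell(E_p)^{1/3}S^{-1/2}$, so that $\sum\omega_p^2=1$. The series

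$$G=\sum_p\omega_p^{-1}\sum_{e\in E_p}g_ee$$

converges almost surely in $C(\Omega)$, because the expected norms of its terms sum to $S^{3/2}$. By tightness and Markov's inequality, $G$ lies with probability at least $4/5$ in a compact convex subset $\mathcal K_0$ of the ball of radius $10S^{3/2}$.

The partial sum over $p\le P$ is the average of $G$ and the copy of $G$ with all later terms negated. It therefore lies in $\mathcal K_0$ with probability at least $3/5$. The corresponding partial sum of a represented function has a coefficient vector of norm at most 1 with respect to the functions $e/\omega_p$. Banaszczyk's theorem in coefficient space gives signs that put the signed sum of these partial sums in $\mathcal K=5\mathcal K_0$. One choice of signs recurs for infinitely many $P$, and $\mathcal K$ is closed. ∎

We need one estimate for $\ell$. Let $K\ge2$ and $P\ge1$. Suppose $E$ has at most $K^{C_0}$ members, each bounded by $H$ and $KH$-Lipschitz, and at most $P$ of them are nonzero at any point. The Gaussian maximal inequality on a grid of mesh $K^{-C_0-1}$ gives

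$$\ell(E)\le CH\sqrt{P\log K}.\tag{1}$$

**Lemma 0.3** *Let $\Omega=[1,R]^d$, $k=\lceil\alpha(dR+1)\rceil$ and $\mu>\kappa_{2k+1}$. For $w\in[-\alpha,\alpha]^d$ there are a Borel rule $b(w)$, depending only on the entry of $w$ of largest modulus, and uniformly convergent decompositions*

$$\sigma(w\cdot x+b(w))=\sum_{j\ge0}v_{w,j}(x)\qquad(x\in\Omega)$$

*with the following properties.*

*(i) One dictionary of finite cost represents all the $v_{w,0}$.*

*(ii) For each $j\ge1$, one dictionary of cost $S_j$ represents all the $v_{w,j}$, where $S_j^{3/2}\le C\sqrt j\,2^{j(\mu-m)/2}$.*

*(iii) For $j\ge1$, the function $v_{w,j}$ is bounded by $C2^{-j\beta}$ and is $C2^{j(1-\beta)}$-Lipschitz. It vanishes unless $\operatorname{dist}(w\cdot x+b(w),\mathbb Z)\le\alpha2^{-j}$.*

*Proof.* Let $\lambda$ be the first entry of $w$ of largest modulus, and let $Y=4dR$. If $|\lambda|\le1/Y$, take $b(w)=1/2$. The argument of $\sigma$ then stays in $[1/4,3/4]$, and we let $v_{w,0}$ be the whole unit.

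Otherwise take $B,\tau$ from Lemma 0.1(a) and set $b(w)=-\lambda\tau(1/|\lambda|)$. We treat $\lambda=w_1$; the other $d-1$ cases are symmetric, and their dictionaries can be concatenated. With $s=w'/\lambda\in[-1,1]^{d-1}$,

$$w\cdot x+b(w)=\lambda\big(x_1+s\cdot x'-\tau(1/|\lambda|)\big)\in[-k,k].$$

Expand $\sigma_\pm$ by Taylor's formula. On $[-k,k]$ this writes $\sigma(u)$ as a $C^{2d}$ function plus a fixed linear combination of the functions $(u-r)_\pm^{\beta+l}$, with $|r|\le k$ and $0\le l\le2d$. So the unit is a function of bounded $C^{2d}$ norm plus boundedly many bounded multiples of functions

$$q(x_1+s\cdot x'-t),\qquad q(z)=z_\pm^{\beta+l},\qquad t=\tau(1/|\lambda|)+r/\lambda\in B .$$

Take $\chi_0\in C_c^\infty(-1,1)$ equal to 1 on $[-1/2,1/2]$. For $j\ge1$ put $q_j(z)=q(z)\big(\chi_0(2^jz)-\chi_0(2^{j+1}z)\big)$. Then $q-\sum_{j\ge1}q_j$ is smooth, $q_j$ is supported in $|z|\le2^{-j}$, and $|q_j^{(r)}|\le C_r2^{j(r-\beta)}$ for all $r$. Collect the $q_j$ terms into $v_{w,j}$ and everything else into $v_{w,0}$. This gives (iii).

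The functions $v_{w,0}$ are bounded in $C^{2d}(\Omega)$, so they extend to a bounded family of periodic $C^{2d}$ functions on a larger cube. For each frequency $n\in\mathbb Z^d$, take the list consisting of its sine and cosine multiplied by $C(1+|n|)^{-2d}$. The cost is at most $C\sum_n(1+|n|)^{-4d/3}<\infty$. This gives (i).

For (ii), fix $q$ and cover $[-1,1]^{d-1}\times B$ by dyadic cubes $Q$ of side $2^{-j}$. Their corners $(s_Q,t_Q)$ have at most $C2^{j\mu}$ distinct values of $t_Q$. Write $(s,t)=(s_Q,t_Q)+2^{-j}u$. Multiply $q_j(x_1+s\cdot x'-t)$ by a fixed smooth cutoff in $u$ that equals 1 on $[0,1]^d$ and is supported in $(-\pi,\pi)^d$. Expanding in a Fourier series in $u$ gives, for $(s,t)\in Q$,

$$q_j(x_1+s\cdot x'-t)=\sum_{n\in\mathbb Z^d}\operatorname{Re}\big(e^{in\cdot u}e_{Q,n}(x)\big).$$

By integration by parts in $u$, the coefficient $e_{Q,n}$ is bounded by $H=C2^{-j\beta}(1+|n|)^{-2d}$ and is $2^jH$-Lipschitz. It vanishes unless $|x_1+s_Q\cdot x'-t_Q|\le C2^{-j}$.

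Fix $x$, $t_Q$ and the last $d-2$ entries of $s_Q$. Because $x_2\ge1$, this condition leaves at most $C$ choices for the first entry of $s_Q$. So at most $C2^{j(d-2+\mu)}$ cubes contribute at $x$.

Let $E_n$ list the real and imaginary parts of $e_{Q,n}$ over all $Q$. The $n$th term of the series lies in $[E_n]$, and (1) gives

$$\ell(E_n)\le C\sqrt j\,2^{-j\beta}2^{j(d-2+\mu)/2}(1+|n|)^{-2d}=C\sqrt j\,2^{j(\mu-m)/2}(1+|n|)^{-2d}.$$

Summing the $2/3$ powers over $n$ and concatenating boundedly many scaled dictionaries gives (ii). ∎

**Proof of Theorem 0.1.** Translations of the domain are absorbed by the biases, and continuous targets extend to cubes. So we may take $\Omega=[1,R]^d$. Apply Lemma 0.3 with $\kappa_{2k+1}<\mu<m$. The costs are summable, so Lemma 0.2 gives a deterministic compact set $\mathcal K$ with this property: any finite collection of units has total output in $\mathcal K$ for some biases $b_i\in\{b(w_i),b(w_i)+1\}$.

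The functions $\sigma(u\cdot x+t)$, with $u$ in any neighbourhood of 0 and $t\in\mathbb R$, span a dense subspace of $C(\Omega)$. Indeed, $\sigma$ has a nonzero Fourier coefficient at a nonzero frequency. Integrating in $t$ shows that the closed span contains $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$ for all small $\xi$. Differentiating at $\xi=0$ then gives all polynomials.

Take a finite $\varepsilon/3$-net $f_1,\dots,f_L$ of $f-\mathcal K$. Approximate each $f_l$ within $\varepsilon/3$ by a finite sum

$$\sum_p2c_{lp}\,\sigma(u_{lp}\cdot x+t_{lp}).$$

By splitting coefficients, we may place every $(c_{lp},u_{lp})$ in the neighbourhood of 0 where the weight density is positive. For any fixed tolerance, with high probability we can reserve two sampled units within that tolerance of each $(c_{lp},u_{lp})$, with all reserved units distinct.

With biases $(t_{lp},t_{lp})$, such a pair approximates its term. With biases $(t_{lp},t_{lp}+1)$, it approximates zero. Choose the tolerance so that these errors total less than $\varepsilon/3$.

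Now balance all unreserved units, obtaining some $v\in\mathcal K$. Choose $l$ with $\|f-v-f_l\|_\infty\le\varepsilon/3$. Set the pairs belonging to $f_l$ to add and all other pairs to cancel. The total error is less than $\varepsilon$. ∎

**Proof of the upper bound in Theorem 0.2.** Again take $\Omega=[1,R]^d$. Apply Lemma 0.3 with any $\mu>\kappa$, and choose $J$ with $2^J\asymp N^{1/(d-1+\mu)}$.

For fixed $x\in\Omega$ and any $\epsilon>0$,

$$\Pr\big(\operatorname{dist}(w\cdot x+b(w),\mathbb Z)\le\epsilon\big)\le C\epsilon .$$

To see this, split according to which entry of $w$ is largest and integrate first over another entry. That entry does not affect $b(w)$, and its coefficient lies in $[1,R]$.

Since $N2^{-J}$ grows as a power of $N$, we may apply Chernoff's bound at every point of a grid of mesh $2^{-J}$, with $\epsilon=C2^{-J}$. It follows that, with high probability, at each $x\in\Omega$ at most $CN2^{-J}$ units have $\operatorname{dist}(w_i\cdot x+b(w_i),\mathbb Z)\le\alpha2^{-J}$.

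Use the dictionaries of Lemma 0.3 for $j\le J$. For each $j>J$, use the single list $E_j=(v_{w_i,j})_{i\le N}$. By (iii) and (1), $\ell(E_j)\le C2^{-j\beta}\sqrt{jN2^{-J}}$. After scaling by $\alpha$, the combined dictionary represents every sampled unit, and its cost satisfies

$$S^{3/2}\le C\sqrt J\,\Big(2^{J(\mu-m)/2}+\sqrt N\,2^{-J(\beta+1/2)}\Big)\le C\sqrt{\log N}\;N^{\frac{\mu-m}{2(d-1+\mu)}} .$$

Apply Lemma 0.2 and take $\mu$ close to $\kappa$. ∎

### Singularities that cannot be cancelled

Almost surely $w_{i1}\ne0$ for all $i$. Put

$$s_i=w_i'/w_{i1},\qquad y_i=1/|w_{i1}|,\qquad z_i(x)=x_1+s_i\cdot x' .$$

Unit $i$ is singular where $z_i(x)$ belongs to $\Gamma_i=\{t:w_{i1}t+b_i\in\mathbb Z\}$. We call the elements of $\Gamma_i$ its *creases*. They form a progression of difference $y_i\ge1/\alpha$.

Call a unit *typical* if $w_{i1}>0$, $y_i\in[Y,2Y]$, $s_i\in[-1,1]^{d-1}$ and $|a_i|\ge1/Y$. Fix $Y$ large enough that this has positive probability, say $4c_0$. On this event $(s_i,y_i)$ has a bounded density.

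Fix $0<\mu<\kappa$ and set $\delta=N^{-1/(d-1+\mu)}$. A *partner* of a crease $t\in\Gamma_i$ is any unit $j\ne i$, typical or not, with $|s_j-s_i|\le\delta$ and $\operatorname{dist}(t,\Gamma_j)\le d\delta$. A crease with no partner is *isolated*.

**Lemma 0.4** *There is a constant $T$ such that, with high probability, for every $b$ at least $c_0N$ typical units have an isolated crease in $[0,T]$.*

The difficulty is that $b$ may depend on all the weights. We show that if few creases were isolated, a small subset of the units would predict the weights of many others. This is a sample compression argument in the sense of Littlestone and Warmuth (1986).

*Proof.* Choose, in order:

- $k$ and $\zeta>0$ with $\mu+\zeta<\kappa_k$;
- $\theta\in(0,1/20]$ with $2\theta<c_0\zeta$;
- $L$ with $(1-\theta^k)^L\le1/20$.

Put $T=2YLk$. Every typical unit has at least $Lk$ creases in $[0,T]$.

*Partners are usually distinct.* Call unit $i$ *resonant* if some $j\ne i$ satisfies $|s_j-s_i|\le\delta$ and $|py_i-qy_j|\le2d\delta$ for some integers $p\ge1$ and $q$ with $p,|q|\le\alpha(T+1)$. This condition does not involve $b$. For large $N$, if two creases of $i$ in $[0,T]$ share a partner, then $i$ is resonant.

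Conditioning on the other units shows that $i$ is typical and resonant with probability at most $CN\delta^d=C\delta^{1-\mu}\to0$. By Markov's inequality and the law of large numbers, with high probability at least $3c_0N$ units are typical and not resonant.

*Compression.* Suppose this event holds and some $b$ violates the lemma. Then there is a set $I$ of at least $2c_0N$ typical, non-resonant units with no isolated crease in $[0,T]$. For each $i\in I$, take $L$ disjoint blocks of $k$ consecutive creases in $[0,T]$, and choose a partner for each crease. These $Lk$ partners are distinct.

Form a set $A$ by including each of the $N$ units independently with probability $\theta$. Say that $i\in I$ is *covered* if $i\notin A$ and all the partners of one of its blocks lie in $A$. This has probability at least $(19/20)^2>9/10$. By Markov's inequality, more than half of $I$ is uncovered with probability at most $1/5$, and $|A|>2\theta N$ with probability at most $1/2$. So some $A$ with $|A|\le2\theta N$ covers at least $c_0N$ units.

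For $j\in A$, record a point $\tilde t_j\in\delta\mathbb Z\cap[-2,T+2]$ within $\delta$ of its first crease in $[-1,T+1]$. If it has no such crease, record 0. Define

$$B(s)=\{\tilde t_j+qy_j:\ j\in A,\ |s_j-s|\le\delta,\ q\in\mathbb Z\cap[0,\alpha(T+2)]\}.$$

Call $i\notin A$ *predicted* if it is typical and some $k$-term progression of difference $y_i$ lies within $(d+1)\delta$ of $B(s_i)$. Every covered unit is predicted.

*Counting.* Now fix $A$ and the record $(\tilde t_j)$ deterministically, and condition on the weights of the units in $A$. The other units are predicted independently. By Lemma 0.1(b), each is predicted with probability at most

$$C\delta^{\mu+\zeta}\int|B(s)|\,ds\le C\delta^{\mu+\zeta}N\delta^{d-1}=C\delta^\zeta .$$

A union bound over $A$, the record and the set of predicted units shows that the compressed configuration exists with probability at most

$$2^N(C/\delta)^{2\theta N}\cdot2^N(C\delta^\zeta)^{c_0N}\le\big(C\delta^{c_0\zeta-2\theta}\big)^N\longrightarrow0.\qquad∎$$

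**Proof of the lower bound in Theorem 0.2.** We test $f_b$ against nearly orthogonal functions, one for each selected crease, in the manner of Roth (1954). Work on the event of Lemma 0.4 and fix any $b$. Choose a set $I$ of at least $c_0N$ typical units, each with an isolated crease $t_i\in[0,T]$.

Fix $\epsilon>0$ and put $h=\delta^{1+\epsilon}$. Fix an integer $M\ge\beta+1$ so large that $N\delta^{\epsilon M}\le h^{\beta+1}$. Since $\rho$ is not a polynomial on $(-1,1)$, some $\varphi\in C_c^\infty(-1,1)$ has $\int\rho\,\varphi^{(M)}\ne0$. Take $\chi\in C_c^\infty((-1,1)^{d-1})$ with integral 1, and define

$$\psi_i(x)=\varphi^{(M)}\Big(\frac{z_i(x)-t_i}{h}\Big)\chi(x'),\qquad i\in I.$$

These functions are supported in $\Omega_0=[-d,T+d]\times[-1,1]^{d-1}$, and each support has volume at most $Ch$. Write $u_j(x)=a_j\sigma(w_j\cdot x+b_j)$.

*The unit's own contribution.* A change of variables gives

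$$\langle u_i,\psi_i\rangle=\pm a_ih\int\sigma(hv/y_i)\,\varphi^{(M)}(v)\,dv=\pm a_iy_i^{-\beta}h^{1+\beta}\Big(\int\rho\,\varphi^{(M)}+O(h)\Big).$$

Here the smooth part $\sigma_0$ contributes $O(h^M)$ to the first integral. Thus $|\langle u_i,\psi_i\rangle|\ge ch^{1+\beta}$.

*Units with different slopes.* Suppose the coefficients of $x_r$ in $z_i$ and $z_j$ differ by $\Delta=\partial_rz_i-\partial_rz_j$, with $|\Delta|>\delta$. The constant vector field $\partial_r-(\partial_rz_j)\partial_1$ annihilates, as a distribution, any bounded continuous function $G(z_j)$. It sends $z_i$ to $\Delta$. Integrating by parts $M$ times along this field gives

$$\int G(z_j)\,\psi_i\,dx=\Big(-\frac h\Delta\Big)^M\int G(z_j)\,\varphi\Big(\frac{z_i-t_i}h\Big)\,\partial_r^M\chi\,dx .$$

Hence $|\langle u_j,\psi_i\rangle|\le Ch\delta^{\epsilon M}$. If $j\in I$, the same calculation with $\chi^2$ in place of $\chi$ gives the same bound for $|\langle\psi_j,\psi_i\rangle|$.

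*Units with close slopes.* Suppose $j\ne i$ and $|s_j-s_i|\le\delta$. On the support of $\psi_i$, and on the slab $|z_i-t_i|\le h$, $x'\in[-1,1]^{d-1}$ that contains it, we have $|z_j-t_i|\le h+(d-1)\delta$. Isolation gives $\operatorname{dist}(z_j,\Gamma_j)\ge\delta/2$ there, for large $N$. Since $|\sigma^{(M)}(t)|\le C\operatorname{dist}(t,\mathbb Z)^{-M}$, on this slab

$$|\partial_1^Mu_j|\le C|w_{j1}|^M\big(|w_{j1}|\delta/2\big)^{-M}\le C\delta^{-M}.$$

Integrating by parts $M$ times in $x_1$ again gives $|\langle u_j,\psi_i\rangle|\le Ch\delta^{\epsilon M}$. If $j\in I$, then $\psi_i$ and $\psi_j$ have disjoint supports, because $h<\delta/2$.

*Summing.* The other units contribute at most $CNh\delta^{\epsilon M}\le Ch^{2+\beta}$ in total. So $|\langle f_b,\psi_i\rangle|\ge ch^{1+\beta}$ for every $i\in I$. The function $\Psi=\sum_{i\in I}\operatorname{sgn}\langle f_b,\psi_i\rangle\,\psi_i$ satisfies $\langle f_b,\Psi\rangle\ge cNh^{1+\beta}$ and $\|\Psi\|_2^2\le CNh$. By the Cauchy–Schwarz inequality,

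$$\|f_b\|_{L^2(\Omega_0)}\ge c\sqrt N\,h^{\beta+1/2}=c\,N^{\frac12-\frac{(1+\epsilon)(2\beta+1)}{2(d-1+\mu)}} .$$

For $\mu$ close to $\kappa$ and $\epsilon$ small, the exponent exceeds $\gamma-\eta$. The bound holds for all $b$ at once, so it holds on every cube containing a translate of $\Omega_0$. ∎

## Conclusion

For the waves studied here, shifting responses is enough for universality in low input dimension. In higher dimension, every choice of inputs leaves an error that grows with the width. The boundary between the two regimes and the rate of growth are both set by the arithmetic Kakeya exponent. We do not evaluate that exponent, but the known bounds on it settle every wave of integer or half-integer order. The triangle wave in three dimensions is a borderline case: our construction succeeds there because $\kappa_k<1$.

Our upper bounds prove that good biases exist, and do not show that gradient descent finds them. They also use the symmetry $\sigma(t+1)=-\sigma(t)$. The exact threshold for waves without this symmetry, such as the rectified sine, remains open.

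## References

Bakshi, A., Conway, A., Komlós, H., Kuszmaul, W., & Westover, A. (2026). Lower bounds for linear hashing via arithmetic Kakeya. *arXiv:2608.24866*.

Banaszczyk, W. (1998). Balancing vectors and Gaussian measures of n-dimensional convex bodies. *Random Structures & Algorithms*, *12*(4), 351–360.

Dahia, G. (2026). Szemerédi's theorem with random differences and arithmetic Kakeya. *arXiv:2610.18859*.

Green, B., & Ruzsa, I. Z. (2019). On the arithmetic Kakeya conjecture of Katz and Tao. *Periodica Mathematica Hungarica*, *78*, 135–151.

Katz, N. H., & Tao, T. (2002). New bounds for Kakeya problems. *Journal d'Analyse Mathématique*, *87*, 231–263.

Littlestone, N., & Warmuth, M. (1986). *Relating data compression and learnability*. Technical report, University of California, Santa Cruz.

Malach, E., Yehudai, G., Shalev-Shwartz, S., & Shamir, O. (2020). Proving the lottery ticket hypothesis: Pruning is all you need. In *International Conference on Machine Learning*.

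Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, *177*, 55–73.

Meronen, L., Trapp, M., & Solin, A. (2021). Periodic activation functions induce stationarity. *Advances in Neural Information Processing Systems*, *34*.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika*, *1*, 73–79.

Siegel, J. W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. *arXiv:2307.15285*.

Williams, E., Payeur, A., Ryoo, A. H.-W., Jiralerspong, T., Perich, M. G., Mazzucato, L., & Lajoie, G. (2025). Expressivity of neural networks with random weights and learned biases. In *International Conference on Learning Representations*. arXiv:2407.00957.

Williams, E., Ryoo, A. H.-W., Jiralerspong, T., Perich, M. G., Mazzucato, L., & Lajoie, G. (n.d.). *The expressivity of random neural networks with learned inputs*. Extended abstract.
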